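\documentclass[onecolumn, 12pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\gp}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fcvar}{\texttt{F\_CVaR}_{\alpha}(\bw)}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Short Analysis of Conditional Value-at-Risk Fairness Testing via Sample Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fairness audit of a machine learning model may involve far more demographic groups than data points. Monteiro Paes, Suresh, Beutel, Calmon, and Beirami showed that a test based on Conditional Value-at-Risk (CVaR) remains reliable in this regime, with a sample complexity governed by the R\'enyi entropy of order $2/3$ of the group weights. We give a short, self-contained proof of their main theorem, for the same estimator and the same threshold. It rests on one observation: deleting one of the $m$ samples of a group moves the statistics of that group by at most $2/m$ and leaves every other group untouched. The Efron--Stein inequality turns this into a single moment lemma, from which the theorem follows directly. The argument covers every sample size, needs no covariance computation, and applies to any quality of service with values in $[0,1]$.
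\end{abstract}

\section{Introduction}
\label{sec:introduction}

A machine learning model can serve some parts of a population worse than others, and the disparity may appear only when several sensitive attributes are considered together \cite{kearns2018}. The set $\gp$ of groups to be audited then grows exponentially with the number of attributes, and most groups contribute few samples or none.

Monteiro Paes \emph{et al.} \cite{paes2024} address this difficulty with CVaR fairness, building on \cite{rockafellar2000,williamson2019}. Given group weights $\bw$, this metric averages the performance gap over the worst set of groups of total weight at most $1-\alpha$. Their main theorem \cite[Theorem 1]{paes2024} concerns a threshold test that receives $n$ i.i.d.\ samples with group marginal $\bv$ and decides whether CVaR fairness is zero or at least $\epsilon$. It states that
\begin{equation}
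P_{\text{error}} = O\left( \frac{1}{(1-\alpha)^2\epsilon^4 n^2}\sum_g \frac{w_g^2}{v_g^2} + \frac{1}{(1-\alpha)^2\epsilon^4 n}\sum_g \frac{w_g^2}{v_g}\right).
\label{eq:target}
\end{equation}
For fixed $\alpha$ and $\epsilon$, the choice $v_g \propto w_g^{2/3}$ gives sample complexity $O(2^{H_{2/3}(\bw)/2})$, where $H_{2/3}(\bw) \triangleq 3\log_2\sum_g w_g^{2/3}$ is the R\'enyi entropy of order $2/3$. This is at most $O(\sqrt{|\gp|})$.

The only earlier proof of \eqref{eq:target} that we know is the original one \cite[Appendix D]{paes2024}. It uses seven lemmas, four of which separately treat the means and variances of two per-group statistics by conditioning on the group size. It also needs two additions to reach the full statement. First, its binomial estimates assume $nv_g \le 1$, which the theorem does not. Better binomial estimates would not suffice, because its variance bounds are at least $2\sum_g w_g^2$ for every $n$. Second, it adds variances across groups, although the group sizes in an i.i.d.\ sample are dependent.

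We instead bound the variance of the whole sum by deleting one sample at a time. The \textbf{main contributions} of this paper are:
\begin{itemize}
\item We prove one moment lemma (Lemma \ref{lem:moments}) that treats both statistics at once. It uses no per-group variances, no covariances, and no case distinction between rare and frequent groups.
\item We deduce \eqref{eq:target} with explicit constants and no restriction on $nv_g$ (Theorem \ref{thm:main}), and then the R\'enyi entropy bound (Corollary \ref{cor:complexity}).
\item At no extra cost, we allow a quality of service with values in $[0,1]$. The analysis in \cite{paes2024} is for binary values.
\end{itemize}

Our tool is the Efron--Stein inequality \cite{efron1981,steele1986}, whose short standard proof \cite[Section 3.1]{boucheron2013} we include. The closest use of it that we know is by Ben-Hamou \emph{et al.} \cite[Proposition 3.2]{benhamou2017}, who bound the variance of the number of symbols seen at least $k$ times in a sample. Kim \emph{et al.} \cite{kim2023} study sums of per-group U-statistics in conditional independence testing. They control the dependence between groups by negative association and use Efron--Stein for an auxiliary binomial estimate. The estimator, the reduction from CVaR fairness to a variance, and the final use of Chebyshev's inequality are all from \cite{paes2024}. What we simplify is the moment analysis, which is most of the original proof.

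Section \ref{sec:background} sets up the testing problem. Section \ref{sec:testing} recalls the test and states the results. The proofs are in Appendix \ref{sec:proofs}, and they use no result from \cite{paes2024}.

\section{Background \& Notation}
\label{sec:background}

We follow the setting of \cite{paes2024}. A data point $Z\in\cZ$ belongs to a group $G$ in the finite set $\gp$. A \emph{quality of service} function $L:\cZ\to[0,1]$ records how the model treats it. For example, $L$ may be the indicator of a positive prediction. The auditor fixes a probability vector $\bw=(w_g)_{g\in\gp}$. Groups of weight zero play no role, and sums over $g$ omit them. We write
\begin{equation}
p_g \triangleq \EE[L(Z)\mid G=g], \qquad
\mu \triangleq \sum_g w_gp_g, \qquad
V \triangleq \sum_g w_g(p_g-\mu)^2 = \sum_g w_gp_g^2-\mu^2 .
\label{eq:V}
\end{equation}
All of these quantities lie in $[0,1]$.

\begin{definition}[CVaR Fairness \cite{paes2024}]
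For $\alpha\in[0,1)$,
\begin{equation}
\fcvar \triangleq \frac{1}{1-\alpha}\max_{\substack{Q\subseteq\gp\\ \sum_{g\in Q}w_g\le 1-\alpha}}\ \sum_{g\in Q} w_g\,|p_g-\mu| .
\label{eq:cvar}
\end{equation}
\end{definition}

\begin{definition}[$\epsilon$-Test \cite{paes2024}]
For $\epsilon>0$, an $\epsilon$-test uses the audit data to choose between
\[
\text{H}_0:\ \fcvar=0 \qquad\text{and}\qquad \text{H}_1:\ \fcvar\ge\epsilon .
\]
We denote by $P_{\text{error}}$ the average of its error probabilities under the two hypotheses.
\end{definition}

We will bound each of the two error probabilities, uniformly over the distributions that satisfy the corresponding hypothesis.

\section{Testing for CVaR Fairness}
\label{sec:testing}

\subsection{Data collection}

\begin{definition}[Weighted Sampling \cite{paes2024}]
The audit data are i.i.d.\ points $Z_1,\dots,Z_n$ with group marginal $\bv=(v_g)_{g\in\gp}$. The number of them in group $g$ is denoted by $M_g\sim\text{Bin}(n,v_g)$.
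\label{def:sampling}
\end{definition}

The estimator below divides by $\Pr(M_g\ge2)$. It is therefore defined exactly when $n\ge2$ and $v_g>0$ for every group of positive weight, which we assume throughout. The pseudocode in \cite{paes2024} can also be read as drawing the counts $M_g$ independently. The same proof covers that reading (Remark \ref{rem:independent}).

\subsection{The estimator}

We write the estimator of \cite{paes2024} in terms of U-statistics \cite{hoeffding1948}, so that its two parts have the same form.

\begin{definition}[Estimator]
Let $k\in\{1,2\}$. If $M_g\ge k$, let $U_{g,k}$ be the average of $\prod_{i\in I}L(Z_i)$ over the $\binom{M_g}{k}$ sets $I$ of $k$ indices whose samples lie in group $g$. If $M_g<k$, let $U_{g,k}=0$. Define
\begin{equation}
\pi_{g,k}\triangleq\Pr(M_g\ge k),\qquad
T_k\triangleq\sum_g\frac{w_g}{\pi_{g,k}}\,U_{g,k},\qquad
\widehat F\triangleq T_2-T_1^2 .
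\end{equation}
\label{def:estimator}
\end{definition}

If $L$ is binary and $S_g$ samples of group $g$ have $L=1$, the two averages are $\frac{S_g}{M_g}$ and $\frac{S_g(S_g-1)}{M_g(M_g-1)}$. Hence $T_2$, $T_1$, and $\widehat F$ are exactly the statistics $\widehat F_1$, $\widehat F_2$, and $\widehat F$ of \cite{paes2024}.

\subsection{The test and its guarantees}

The statistic $\widehat F$ estimates $V$, which vanishes under $\text{H}_0$ when $\max_g w_g\le1-\alpha$ and is at least $(1-\alpha)\epsilon^2$ under $\text{H}_1$. Algorithm \ref{alg:test} places its threshold halfway between these values.

\begin{algorithm}[ht]
\caption{CVaR Test of \cite{paes2024} with weighted sampling}
\label{alg:test}
\begin{algorithmic}
\State \textbf{Input:} $\bw$, $\bv$, $n$, $\alpha$, $\epsilon$
\State Draw the audit data (Definition \ref{def:sampling}) and evaluate $\widehat F$ (Definition \ref{def:estimator})
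\State \Return $\text{H}_1$ if $\widehat F\ge(1-\alpha)\epsilon^2/2$, and $\text{H}_0$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Error probability under weighted sampling]
Let $\alpha\in[0,1)$, $\epsilon>0$, $L:\cZ\to[0,1]$, and $\max_g w_g\le1-\alpha$. For every distribution satisfying $\text{H}_0$ or $\text{H}_1$, Algorithm \ref{alg:test} errs with probability at most
\begin{equation}
\frac{1600}{(1-\alpha)^2\epsilon^4}\left(\frac{3}{n^2}\sum_g\frac{w_g^2}{v_g^2}+\frac1n\sum_g\frac{w_g^2}{v_g}\right).
\label{eq:main}
\end{equation}
In particular, \eqref{eq:target} holds.
\label{thm:main}
\end{theorem}

The proof is in Appendix \ref{sec:proofs}, and we have not optimized the constants. Solving for $n$ recovers \cite[Corollary 1]{paes2024}, which is the case $\delta=0.01$ of the next statement.

\begin{corollary}[Sample complexity]
Under the assumptions of Theorem \ref{thm:main}, Algorithm \ref{alg:test} errs with probability at most $\delta\in(0,1)$ whenever
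\begin{equation}
n\ \ge\ \frac{100\left(\sum_g w_g^2/v_g^2\right)^{1/2}}{\sqrt\delta\,(1-\alpha)\epsilon^2}+\frac{3200\sum_g w_g^2/v_g}{\delta\,(1-\alpha)^2\epsilon^4}.
\label{eq:general_n}
\end{equation}
If $v_g\propto w_g^{2/3}$, it suffices that
\begin{equation}
n\ \ge\ \frac{100\cdot2^{\frac12H_{2/3}(\bw)}}{\sqrt\delta\,(1-\alpha)\epsilon^2}+\frac{3200\cdot2^{\frac13H_{2/3}(\bw)}}{\delta\,(1-\alpha)^2\epsilon^4}.
\label{eq:renyi_n}
\end{equation}
\label{cor:complexity}
\end{corollary}

\section{Concluding remarks}

\emph{Conclusion.} The guarantee for the CVaR test follows from the stability of an average under the deletion of one sample. A group with $m$ samples contributes $m$ squared changes, each of order $1/m^2$. Since the sum runs over independent samples, the dependence between groups never enters, and only an estimate for one binomial variable remains.

\emph{Scope.} We have treated the main theorem of \cite{paes2024} and its corollary. The converse bounds and the attribute specific sampling scheme in that paper are separate results, which we neither use nor reprove.

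\appendices

\section{Proof of the Upper Bound for CVaR Testing}
\label{sec:proofs}

We first recall the Efron--Stein inequality. If $T$ and $T^{(1)},\dots,T^{(n)}$ are bounded functions of independent variables $Z_1,\dots,Z_n$, and $T^{(i)}$ does not depend on $Z_i$, then
\begin{equation}
\Var(T)\le\sum_{i=1}^n\EE\big[(T-T^{(i)})^2\big].
\label{eq:es}
\end{equation}
Indeed, the operators $\Pi_i=\EE[\,\cdot\mid Z_1,\dots,Z_i]-\EE[\,\cdot\mid Z_1,\dots,Z_{i-1}]$ are mutually orthogonal projections in $L^2$, and $\sum_i\Pi_iT=T-\EE[T]$. Independence gives $\Pi_iT^{(i)}=0$. Hence $\Var(T)=\sum_i\|\Pi_i(T-T^{(i)})\|_2^2\le\sum_i\|T-T^{(i)}\|_2^2$.

\begin{lemma}[Moments of the Estimator]
For $k\in\{1,2\}$,
\[
\EE[T_k]=\sum_g w_gp_g^k
\quad\text{and}\quad
\Var(T_k)\le5k^2B,
\qquad\text{where}\quad
B\triangleq\sum_g w_g^2\,\frac{nv_g+3}{(nv_g)^2}.
\]
\label{lem:moments}
\end{lemma}

\begin{proof}
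Given the group labels of all samples, each product averaged in $U_{g,k}$ has mean $p_g^k$. So $\EE[U_{g,k}]=\pi_{g,k}\,p_g^k$, which gives the mean of $T_k$.

\emph{Deleting a sample.} Let $T_k^{(i)}$ be $T_k$ computed without $Z_i$, keeping the constants $\pi_{g,k}$ fixed. If $Z_i$ lies in group $g$, only $U_{g,k}$ can change, and only when $M_g\ge k$. In that case the deletion removes a fraction $k/M_g$ of the terms from an average of numbers in $[0,1]$, so $U_{g,k}$ moves by at most $k/M_g$. (If $M_g=k$, it becomes $0$ and moves by at most $1=k/M_g$.) Group $g$ has $M_g$ samples, so \eqref{eq:es} gives
\begin{equation}
\Var(T_k)\le\EE\Bigg[\sum_{g:\,M_g\ge k}M_g\left(\frac{w_g}{\pi_{g,k}}\cdot\frac{k}{M_g}\right)^{2}\Bigg]
=k^2\sum_g w_g^2\,\frac{\EE[1/M_g\mid M_g\ge k]}{\pi_{g,k}}.
\label{eq:deletion}
\end{equation}

\emph{Bounding the ratio.} Fix $g$, and write $M=M_g$, $\lambda=nv_g$, and $r=\EE[1/M\mid M\ge k]$. Conditioning on $M\ge k$ discards the largest values of $1/(M+1)$. With the usual integral formula for a negative moment \cite{chao1972}, we get
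\[
r\le\EE\left[\frac{2}{M+1}\,\middle|\,M\ge k\right]
\le\EE\left[\frac{2}{M+1}\right]
=2\int_0^1\EE\big[(1-x)^M\big]\,dx
=2\int_0^1(1-v_gx)^n\,dx\le\frac2\lambda .
\]
Since also $r\le1$, we have $(\lambda+3)\,r\le5$.

Next, split the samples into two blocks of size at least $\lfloor n/2\rfloor\ge n/3$. If each block contains a sample of group $g$, then $M\ge2\ge k$. Using $1-v_g\le e^{-v_g}$ and $e^{-x}\le1/(1+x)$ for $x \ge 0$,
\[
\pi_{g,k}\ge\big(1-e^{-\lambda/3}\big)^2\ge\left(\frac{\lambda}{\lambda+3}\right)^2 .
\]
Therefore $r/\pi_{g,k}\le5(\lambda+3)/\lambda^2$, and \eqref{eq:deletion} gives the variance bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $t=(1-\alpha)\epsilon^2$. Every singleton is admissible in \eqref{eq:cvar}, so $\text{H}_0$ implies $V=0$. Under $\text{H}_1$, let $Q$ attain the maximum in \eqref{eq:cvar}. By the Cauchy--Schwarz inequality,
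\[
(1-\alpha)^2\epsilon^2\le\Big(\sum_{g\in Q}w_g|p_g-\mu|\Big)^2\le(1-\alpha)V,
\]
so $t\le V\le1$.

Let $D_k=T_k-\EE[T_k]$. By Lemma \ref{lem:moments} and \eqref{eq:V},
\[
\widehat F=V+D_2-2\mu D_1-D_1^2 .
\]
Suppose that $|D_1|\le t/8$ and $|D_2|\le t/8$. Under $\text{H}_0$ we get $\widehat F\le3t/8<t/2$. Under $\text{H}_1$ we get $\widehat F\ge t-3t/8-t^2/64>t/2$. The test is correct in both cases. By Chebyshev's inequality and Lemma \ref{lem:moments}, it therefore errs with probability at most
\[
\frac{64}{t^2}\big(\Var(T_1)+\Var(T_2)\big)\le\frac{64\,(5+20)B}{t^2}=\frac{1600B}{t^2},
\]
which is \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:complexity}]
Under \eqref{eq:general_n}, each of the two terms of \eqref{eq:main} is at most $\delta/2$. Now let $s=\sum_g w_g^{2/3}=2^{\frac13H_{2/3}(\bw)}$ and $v_g=w_g^{2/3}/s$. Then $\sum_g w_g^2/v_g^2=s^3$ and $\sum_g w_g^2/v_g=s\sum_g w_g^{4/3}\le s$, so \eqref{eq:renyi_n} implies \eqref{eq:general_n}.
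\end{proof}

\begin{remark}[Independent Counts]
Suppose that the counts $M_g\sim\text{Bin}(n,v_g)$ are drawn independently. The data can then be generated by $n|\gp|$ independent trials, $n$ for each group $g$, each of which yields a sample of that group with probability $v_g$ and nothing otherwise. Apply \eqref{eq:es} to these trials. Deleting an empty trial changes nothing, so \eqref{eq:deletion} holds as written. Its right-hand side depends only on the marginal laws of the $M_g$, so all the results are unchanged.
\label{rem:independent}
\end{remark}

\end{document}
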